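# Random Matrix Spacings in Channel Selection near the Critical Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller uses one of $n\ge 3$ independent and identical two-state Markov channels, sees only the channel in use, and pays for every switch. We ask how the switching times of a good policy are spaced. Keeping $n$ and the channel law fixed, we let the switching cost increase to the critical value at which switching stops being profitable. We determine the optimal average reward over all policies, up to and including the first term caused by interaction between the idle channels. Under every family of policies that attains this term, blocks of $n-1$ consecutive switching times, wrapped around a circle and viewed up to rotation, converge in long-run distribution to the eigenvalues of a Haar unitary matrix. Their evolution converges to Dyson's circular Brownian motion in finite-dimensional distributions. Near the critical cost, the best cool-off policy is strictly better than the best call-gapping policy, and neither is optimal.

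## 1 Introduction

A radio that scans frequencies, an inspector who tours a set of sites, and an animal that revisits feeding patches all face the same problem of timing. A resource that was abandoned in poor condition recovers while nobody is watching, and it costs something to go back and look. Going back early wastes the cost, and going back late wastes the resource. The restless bandits of Whittle [17] are the standard framework for such problems. Most of their theory concerns which resource to visit next.

In this paper we ask what pattern the *times* of the visits form. We use the partial observation model of Wang, Nazarathy and Taimre [15], in which each of $n$ channels is good a fraction $\gamma$ of the time and a switch costs $c$. Those authors study two families of round-robin policies. Call-gapping imposes a minimal time between consecutive switches. Cool-off imposes a minimal time before returning to a channel. They find the threshold $c=\gamma^2$ above which these policies do not pay, optimize them for $n=2$ and in an $n=\infty$ model, and compare them by simulation for finite $n\ge3$. The two families take opposite views of spacing: call-gapping spreads the switches out, while cool-off lets them bunch.

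When switching is free and time is discrete, the myopic policy for positively correlated identical channels is a round robin, as shown by Zhao, Krishnamachari and Liu [18], and Ahmad et al. [1] proved it optimal. Switching costs make matters harder even for classical bandits; see Banks and Sundaram [3]. Guha, Munagala and Shi [7] obtain a factor 2 approximation for a class of restless bandits with switching costs. For the present model with finite $n\ge3$ and $0<c<\gamma^2$, we know of no earlier sharp result on the optimal reward or on the switching times.

Other related work concerns public transport. Krbálek and Šeba [12] observed random matrix statistics in the bus arrivals of Cuernavaca. Baik, Borodin, Deift and Suidan [2] obtained them from Poisson processes conditioned not to intersect, and Warchoł [16] found them numerically in an agent-based model. The closest work is by Carmona, Cerenzia and Palmer [4], who construct diffusion games with quadratic control costs whose equilibria are Dyson Brownian motions. The channel model has no Brownian noise, quadratic cost or conditioning built into it. It also allows simultaneous switches and any order of visits.

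As an example, take three links, each of which is good 40% of the time. When $c$ is just below $\gamma^2$, each of the two idle links should be revisited after a long time $\ell$. So there are two switches per period $\ell$, and the question is where a switch falls between its two neighbours. Call-gapping puts it near the midpoint. We show that under optimal control its relative position has the limiting density $2\sin^2(\pi y)$ on $[0,1]$, and that this stays true if 40% is replaced by any other fraction. For general $n$ the limit is the circular unitary ensemble (CUE) of size $n-1$.

The heuristic is as follows. A planned switch is delayed whenever the current channel happens to be good, so the $n-1$ switching phases perform random walks on a circle. Moving a planned switch by a small amount $v$ costs about $v^2/2$, and phases that meet delay each other. The cheapest way to keep a diffusion inside a domain at quadratic cost is governed by the principal Dirichlet eigenfunction; see Holland [10] and Lasry and Lions [13]. Here that eigenfunction is a Vandermonde determinant. The work lies in making this picture hold against all policies. Our logarithmic test functions follow Donsker and Varadhan [5], and our reordering of visits is the first-in-first-out argument of Kingman [11].

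Section 2 gives the model and the results. Section 3 proves inequalities that hold for general policies, and Section 4 uses them to bound the reward and identify the law of the switching times. Section 5 analyzes specific policies, and Section 6 concludes.

## 2 Model and Summary of Results

Fix $n\ge3$ and $\gamma\in(0,1)$, and write $m=n-1$ and $q=1-\gamma$. The channels are independent Markov chains on $\{0,1\}$ (bad, good) with generator
$$\begin{bmatrix}-\gamma&\gamma\\ q&-q\end{bmatrix}.$$
Our unit of time is $\gamma$ times that of [15], so their switching cost $c$ appears here as $c/\gamma$. For definiteness, all channels are bad at time 0.

The controller observes only the channel in use, whose state is $I(t)$. A *policy* chooses switching times $T_1\le T_2\le\cdots$ and destinations on the basis of past observations and independent randomization. The state of a destination is seen only after the switch, and several switches may occur at one instant. We set $T_j=0$ for $j\le0$. With $N(t)$ the number of switches in $[0,t]$, the average reward is
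$$g=\liminf_{t\to\infty}\frac1t\,\mathbb E\Big[\int_0^tI(u)\,du-\frac c\gamma N(t)\Big].$$
A channel that was left in state $b$, a time $a$ ago, is good with probability
$$\gamma+(b-\gamma)e^{-a}.\tag{1}$$

Let $\xi$ be the time until a stationary channel is first bad. It equals $0$ with probability $q$, and is otherwise exponential with rate $q$. Put
$$\mu=\mathbb E\xi=\frac\gamma q,\qquad \zeta=\xi-\mu,\qquad s^2=\mathbb E\zeta^2=\frac{\gamma(2-\gamma)}{q^2},\qquad \theta=\mathbb Ee^{-\zeta}=\frac{2q}{1+q}e^{\mu}>1.$$
For $0<c<\gamma^2$, define $\ell>0$ and $\delta$ by
$$1-\frac c{\gamma^2}=\theta(1+\ell)e^{-\ell},\qquad \delta=\frac{\gamma^2-c}{\gamma(1+\ell)}=\gamma\theta e^{-\ell}.\tag{2}$$
The first equation is the two-channel optimality equation of [15] with its lowest-order term removed, under the substitution $\ell=\tau^*/\gamma+\mu$. As $c\uparrow\gamma^2$ we have $\ell\sim\log(1/(\gamma^2-c))\to\infty$.

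We define the *loss* $L$ of a policy by
$$g=\gamma+m\,\delta\,(1-L).$$
One may think of $\delta$ as the value of a single spare channel, and of $L$ as the fraction of that value lost when $m$ spare channels share one controller.

The last $m$ switching times are recorded in
$$\mathbf x_j=(T_{j-m+1},\dots,T_j)/\ell\in\mathbb R^m.$$
We also set
$$\mathcal D=\{x:x_1\le\dots\le x_m\le x_1+1\},\qquad \psi(x)=\prod_{i<k}\sin\pi(x_k-x_i).$$

**Control policies:** A *timetable policy* picks a target $S_{j+1}\ge T_j$ as a function of the past switching times. It moves to the next channel in cyclic order at the first time from $S_{j+1}$ onward at which the current channel is bad. *Call-gapping* with parameter $\tau>0$ has $S_{j+1}=T_j+\tau$. *Cool-off* with parameter $\sigma>0$ has $S_{j+1}=\max\{T_j,T_{j+1-m}+\sigma\}$.

We add the *repulsive policy* with parameter $\beta>1$, which works in rounds of $m$ switches. Call $x$ *regular* if $x\in\mathcal D$ and $\psi(x)\ge\ell^{-1/\sqrt\beta}$. If $j$ is a multiple of $m$ and $\mathbf x_j=x$ is regular, the targets for $i=1,\dots,m$ are
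$$S_{j+i}=\max\{T_{j+i-1},\;T_{j+i-m}+\ell-\mu+v_i\},\qquad v_i=\frac{\beta\pi s^2}{\ell}\sum_{k\ne i}\cot\pi(x_i-x_k).\tag{3}$$
If $\mathbf x_j$ is not regular, the round is a *reset*, with $S_{j+i}=\max\{T_{j+i-1},\,T_j+\ell+i\ell/m\}$.

In the three theorems below, $n\ge3$ and $\gamma$ are fixed and $c\uparrow\gamma^2$.

**Theorem 2.1.** *The supremum of the average reward over all policies is*
$$g^*=\gamma+\frac{(n-1)(\gamma^2-c)}{\gamma(1+\ell)}\Big(1-\frac{\Theta+o(1)}{\ell^3}\Big),\qquad \Theta=\frac{\pi^2s^4\,n(n-2)}{6}.$$
*For each fixed $\beta>1$, the repulsive policy has $L\le(\beta^2\Theta+o(1))/\ell^3$.* $\square$

A family of policies indexed by $c$ is *nearly optimal* if $\ell^3L\to\Theta$. By Theorem 2.1 such families exist, and any family of optimal policies is one.

A *pattern function* is a continuous symmetric function on $\mathbb R^m$ that is 1-periodic in each variable and is unchanged when a common constant is added to all variables. It therefore depends only on the points $e^{2\pi\mathrm ix_k}$ up to rotation. Let $z(u)$ be the stationary circular Dyson Brownian motion
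$$dz_i=s\,dw_i+\pi s^2\sum_{k\ne i}\cot\pi(z_i-z_k)\,du,\qquad i=1,\dots,m,$$
where the $w_i$ are independent standard Brownian motions. Its particles never collide, and its stationary density on $(\mathbb R/\mathbb Z)^m$ is proportional to $\psi^2$ [6, 9]. This is the CUE law, that is, the law of the eigenvalues $e^{2\pi\mathrm iz_k}$ of an $m\times m$ Haar unitary matrix.

**Theorem 2.2.** *Consider a nearly optimal family. The long-run mean of $|T_j-T_{j-m}-\ell|$ per switch stays bounded. For pattern functions $F_1,\dots,F_k$ and $0\le u_1<\dots<u_k$,*
$$\lim_{c\uparrow\gamma^2}\ \limsup_{t\to\infty}\ \Bigg|\frac1{\mathbb EN(t)}\,\mathbb E\sum_j\prod_{i=1}^kF_i\big(\mathbf x_{j+m\lfloor u_i\ell^2\rfloor}\big)-\mathbb E\prod_{i=1}^kF_i\big(z(u_i)\big)\Bigg|=0,$$
*where the sum is over those $j\ge1$ for which all indices are at most $N(t)$. In particular, the long-run law of the pattern of $\mathbf x_j$ converges to the CUE law.* $\square$

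For $n=3$, two consecutive spacings add up to $\ell+O(1)$ on average. Averaging a continuous function $F$ of one normalized spacing therefore amounts to averaging $\frac12(F(y)+F(1-y))$, which defines a pattern function. This gives the density $2\sin^2(\pi y)$ mentioned in the introduction.

**Theorem 2.3.** *Let $L_C$ and $L_D$ be the infima of the loss over call-gapping and cool-off policies respectively. There is a constant $C=C(\gamma,n)$ such that, for $c$ close enough to $\gamma^2$,*
$$L_C=\frac{(n-2)\log\theta}{\ell}+O(\ell^{-2}),\qquad \frac1{C\ell^2}\le L_D\le\frac C{\ell^2}.$$
*Hence for such $c$ the best cool-off reward is strictly larger than the best call-gapping reward and strictly smaller than $g^*$.* $\square$

The first of these two comparisons was observed in the simulations of [15].

## 3 Reward Accounting for General Policies

Throughout, $\ell$ is large. Constants $C$ may depend on $\gamma$, $n$ and fixed auxiliary parameters, but not on $c$, the horizon or the policy.

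Fix a policy with $g>-\infty$ and a horizon $t$, so that $\mathbb EN(t)<\infty$. We replace all switches after time $t$ by fictitious ones, which occur at time $t$ and run through the channels cyclically. Put $J=N(t)+m$. The first $m$ fictitious switches enter each idle channel once.

Let $\mathbb E_j$ denote expectation given the information at switch $j$, including its destination but not the state found there. Let $B_j$ be the state of the channel that is left at switch $j$, with $B_j=0$ for $j\le0$. Let $\iota(j)$ be the switch at which the destination of switch $j$ was last left, where the initially idle channels carry the labels $1-m,\dots,0$. Define
$$A_j=T_j-T_{\iota(j)},\qquad Y_j=T_j-T_{j-m}-\ell.$$
The map $\iota$ is a bijection from $\{1,\dots,J\}$ to $\{1-m,\dots,J-m\}$. Telescoping and the rearrangement inequality give
$$\sum_{j=1}^J(\ell+Y_j)=mt,\qquad \sum_{j=1}^Je^{\ell-A_j}\ge\sum_{j=1}^Je^{-Y_j}.\tag{4}$$

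The cost of a mistimed switch is measured by
$$\phi(y)=\frac{e^{-y}}\theta+y-1,\qquad \bar\phi(v)=\mathbb E\phi(v+\zeta)=e^{-v}+v-1,$$
and we set $K_j=\phi(Y_j)+\ell B_j$. Averages over switches are written
$$\langle Z_j\rangle=\frac{\ell}{mt}\,\mathbb E\sum_{j=1}^JZ_j.$$
In relations between such averages we always take $t\to\infty$ first, and omit terms that vanish in this limit for fixed $c$ and policy. The event $\{j\le J\}$ is known at switch $j$, so $\langle Z_j\rangle=\langle\mathbb E_jZ_j\rangle$.

**Lemma 3.1.** *(a) Fix $C_0$. Every policy with $L\le C_0/\ell$ satisfies*
$$\langle1\rangle=1+O(1/\ell),\qquad\langle|Y_j|\rangle\le C,\qquad\langle e^{-A_j}\rangle\le Ce^{-\ell},\qquad\langle K_j\rangle\le\ell L+C\ell e^{-\ell}.$$
*(b) Every timetable policy with $g>-\infty$ satisfies $\ell L=\limsup_{t\to\infty}\langle\phi(Y_j)\rangle$.*

**Proof:** Between switches, $I$ has drift $\gamma-I$. By (1), its expected jump at switch $j$ is $\gamma+(B_{\iota(j)}-\gamma)e^{-A_j}-B_j$. The sums $\sum_{j\le J} B_j$ and $\sum_{j\le J} B_{\iota(j)}$ differ by at most $m$. By Dynkin's formula, the expected net reward on $[0,t]$ is therefore, up to a term bounded in $t$,
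$$\gamma t+\mathbb E\sum_{j=1}^J\Big[\gamma-\frac c\gamma-\gamma e^{-A_j}-B_{\iota(j)}(1-e^{-A_j})\Big].\tag{5}$$
(This also shows that no policy earns more than $\gamma$ when $c\ge\gamma^2$.) By (2) we have $\gamma-c/\gamma=\delta(1+\ell)$ and $\gamma=\delta e^\ell/\theta$. Using (4), the expression (5) equals
$$(\gamma+m\delta)t-\delta\,\mathbb E\sum_{j=1}^J\Big[\frac{e^{\ell-A_j}}\theta+Y_j-1+\frac{B_{\iota(j)}(1-e^{-A_j})}{\delta}\Big].$$
For a timetable policy, $A_j=\ell+Y_j$ and $B_{\iota(j)}=0$ for $j\le J$. This gives (b).

In general $1/\delta\ge\ell$, so the last term in the bracket is at least $\ell(B_{\iota(j)}-e^{-A_j})$. Hence
$$\Big\langle\big(\theta^{-1}-\ell e^{-\ell}\big)e^{\ell-A_j}+Y_j-1+\ell B_j\Big\rangle\le\ell L\le C_0.\tag{6}$$
The coefficient of $e^{\ell-A_j}$ is at least $1/(2\theta)$. Apply (4) to half of this amount and use $e^{-y}/(4\theta)+y-1\ge|y|-C$. This gives
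$$\langle e^{\ell-A_j}\rangle+\langle|Y_j|\rangle\le C(1+\langle1\rangle).$$
By (4) we also have $\langle1\rangle=1-\langle Y_j\rangle/\ell$. These two relations give the first three claims in (a). The fourth then follows from (6) and (4). $\square$

The *gaps* of $x\in\mathbb R^m$ are $x_2-x_1,\dots,x_m-x_{m-1}$ and $x_1+1-x_m$. The map
$$Rx=(x_2,\dots,x_m,x_1+1)$$
permutes them cyclically. A *test function* is a smooth function $f$ on $\mathbb R^m$, bounded together with its derivatives, that depends only on the gaps and satisfies $f\circ R=f$. For such $f$ put
$$G_i=\tfrac12\big(s^2\partial_i^2f-(\partial_if)^2\big).$$
In the next two lemmas the constants depend on $f$ only through bounds on its first three derivatives.

**Lemma 3.2.** *For every policy, every test function $f$ and every $j\ge1$,*
$$\mathbb E_j\big[K_{j+1}+f(\mathbf x_{j+1})-f(\mathbf x_j)\big]\ge\ell^{-2}G_1(\mathbf x_j)-C\big(\ell^{-3}+e^{-A_j}\big).$$

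**Proof:** We treat the choice of $T_{j+1}$ as an optimal stopping problem. Condition on the information at switch $j$, and measure time by a clock $y$ that reads zero at $T_{j+1-m}+\ell$. Switch $j$ occurs at some $y_0$, and switch $j+1$ occurs at the bounded stopping time $Y_{j+1}\ge y_0$. Let $X(y)$ be the state of the channel just entered. By (1),
$$|\mathbb E_jX(y)-\gamma|\le e^{-A_j}\qquad\text{for }y\ge y_0.$$

Let $\eta$ be exponential with rate $q$, let $e_1$ be the first unit vector, and define
$$\Phi(y)=\phi(y)+f(\mathbf x_j+ye_1/\ell)-f(\mathbf x_j),$$
$$D(y)=\mathbb E\Phi(y+\eta)-\Phi(y),\qquad \hat\Phi(y)=\mathbb E\Phi(y+\xi)=\Phi(y)+\gamma D(y).$$
Since $\mathbf x_{j+1}=R(\mathbf x_j+Y_{j+1}e_1/\ell)$, the left side of the lemma is $\mathbb E_j[\Phi(Y_{j+1})+\ell B_{j+1}]$.

With $v=y+\mu$ we have $\hat\Phi'(y)=1-e^{-v}+O(\ell^{-1})$ and $\hat\Phi''(y)=e^{-v}+O(\ell^{-2})$. So $\hat\Phi'$ changes sign exactly once, from negative to positive, at a point $y_*$ where $v=O(1/\ell)$. At that point
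$$\hat\Phi(y_*)=\frac{v^2}2+\frac v\ell\,\partial_1f(\mathbf x_j)+\frac{s^2}{2\ell^2}\,\partial_1^2f(\mathbf x_j)+O(\ell^{-3})\ \ge\ \ell^{-2}G_1(\mathbf x_j)-C\ell^{-3}.\tag{7}$$
Also
$$D(y)=\frac1q-\frac{e^{-y}}{\theta(1+q)}+O(1/\ell).$$
Thus $D\le C$ everywhere, and $|D|\le C$ on $[y_*,\infty)$.

Consider $M(y)=\Phi(y)+X(y)D(y)$. Integration by parts gives $(\Phi+D)'=qD$. Hence $M$ has drift $0$ when $X=1$, and drift $\Phi'+\gamma D=\hat\Phi'/q$ when $X=0$. It follows that
$$M(y)-\frac1q\int_{y_0}^y\hat\Phi'(u)\,\mathbf 1\{X(u)=0\}\,du$$
is a martingale. On every path, the integral is smallest at $y_1=\max\{y_0,y_*\}$. Optional stopping gives
$$\mathbb E_jM(Y_{j+1})\ge\mathbb E_jM(y_1)=\hat\Phi(y_1)+\big(\mathbb E_jX(y_1)-\gamma\big)D(y_1)\ge\hat\Phi(y_*)-Ce^{-A_j}.$$
Finally $M(Y_{j+1})\le\Phi(Y_{j+1})+\ell B_{j+1}$, because $D\le C\le\ell$. The lemma now follows from (7). $\square$

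Write $\varepsilon_j=\ell^{-3}(1+|Y_j|)+e^{-A_j}$. Under the hypothesis of Lemma 3.1(a), $\langle\varepsilon_j\rangle=O(\ell^{-3})$.

**Lemma 3.3.** *For every policy, every test function $f$ and every $j\ge1$,*
$$\mathbb E_j\Big[\sum_{i=1}^mK_{j+i}+f(\mathbf x_{j+m})-f(\mathbf x_j)\Big]\ge\frac{\big(s^2\Delta f-|\nabla f|^2\big)(\mathbf x_j)}{2\ell^2}-C\,\mathbb E_j\sum_{i=0}^m\varepsilon_{j+i}.$$

**Proof:** From $f\circ R=f$ we get $G_1\circ R^i=G_{i+1}$ for $0\le i<m$. The function $G_1$ is Lipschitz, and $|\mathbf x_{j+i}-R^i\mathbf x_j|\le\ell^{-1}(|Y_{j+1}|+\dots+|Y_{j+i}|)$. Now add the inequalities of Lemma 3.2 for $j,\dots,j+m-1$. $\square$

## 4 On the Law of the Switching Times

We first recall some facts on Schur functions; see [14, Ch. I.3] and [8, Ch. 12]. Let $\rho_i=(m+1)/2-i$. For integers $\lambda_1\ge\dots\ge\lambda_m$ with sum zero, put
$$\chi_\lambda(x)=\frac{\det\big(e^{2\pi\mathrm i(\lambda_i+\rho_i)x_k}\big)_{i,k}}{\det\big(e^{2\pi\mathrm i\rho_ix_k}\big)_{i,k}}.$$
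The denominator is a constant multiple of $\psi$. The $\chi_\lambda$ form a basis of the algebra of symmetric Laurent polynomials in the $e^{2\pi\mathrm ix_k}$ that are homogeneous of degree zero. This algebra is uniformly dense in the pattern functions, as one sees by averaging trigonometric approximations over permutations and rotations. We have $\chi_0=1$, and every other $\chi_\lambda$ has CUE mean zero.

Expanding the determinants shows that
$$-\Delta\psi=\Lambda\psi,\qquad-\Delta(\psi\chi_\lambda)=\Lambda_\lambda\psi\chi_\lambda,\tag{8}$$
where
$$\Lambda=4\pi^2|\rho|^2=\frac{\pi^2m(m^2-1)}3,\qquad\Lambda_\lambda=4\pi^2|\lambda+\rho|^2.$$
Note that $s^4\Lambda/2=m\Theta$. Put $\kappa_\lambda=s^2(\Lambda_\lambda-\Lambda)/2$. This is positive for $\lambda\ne0$, because $\lambda\cdot\rho\ge0$.

By (8), the generator $\frac{s^2}2\Delta+s^2\nabla\log\psi\cdot\nabla$ of $z$ maps $\chi_\lambda$ to $-\kappa_\lambda\chi_\lambda$. So its transition semigroup satisfies
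$$\mathcal P_u\chi_\lambda=e^{-\kappa_\lambda u}\chi_\lambda.\tag{9}$$

For $0<r<1$, let $\Gamma_rx=rx+(1-r)(1,2,\dots,m)/m$. This map replaces each gap $y$ by $ry+(1-r)/m$, so $\psi\circ\Gamma_r$ is bounded away from zero on $\mathcal D$. Let $\chi$ be the real or imaginary part of some $\chi_\lambda$, and write $\kappa=\kappa_\lambda$.

**Lemma 4.1.** *Fix $u>0$, $r\in(0,1)$, and a real number $a$ with $|a|\,e^{\kappa(u+1)}\sup|\chi|\le1/2$. Let $\nu$ be an integer with $|\nu-u\ell^2|\le2$. Consider a policy with $L\le1/\ell$, and random weights $Z_j\in[-1,1]$ that are known at switch $j$. Then*
$$s^2\Big\langle\log\frac{1+aZ_je^{r^2\kappa u}\chi(\Gamma_r\mathbf x_{j+m\nu})}{1+aZ_j\,\chi(\Gamma_r\mathbf x_j)}\Big\rangle\le\frac{m\nu}{\ell^2}\big(\ell^3L-r^2\Theta\big)+\frac C\ell.$$

**Proof:** Choose a test function $h$ that equals $-s^2\log\psi\circ\Gamma_r$ near $\mathcal D$. To construct it, multiply that function by $\prod_i\omega(y_i)$, where the $y_i$ are the gaps and $\omega$ is a smooth cutoff. Take $\omega=1$ near $[0,\infty)$ and $\omega=0$ below $-(1-r)/(2m)$.

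Fix $j$. For $0\le w\le u+1$ define
$$f_w=h-s^2\log\big(1+aZ_je^{r^2\kappa w}\,\chi\circ\Gamma_r\big).$$
These are test functions with uniform bounds, and they are known at switch $j$. Near $\mathcal D$ we have $f_w=-s^2\log\Psi_w$, where
$$\Psi_w=\big(\psi+aZ_je^{r^2\kappa w}\psi\chi\big)\circ\Gamma_r.$$
By (8), $\partial_w\Psi_w+\frac{s^2}2\Delta\Psi_w=-\frac12r^2s^2\Lambda\Psi_w$. Therefore
$$\partial_wf_w+\tfrac12\big(s^2\Delta f_w-|\nabla f_w|^2\big)=r^2m\Theta\qquad\text{on }\mathcal D.\tag{10}$$
The coordinates of any $\mathbf x_i$ are ordered and span at most $1+Y_i/\ell$. So $\mathbf x_i$ is within $C|Y_i|/\ell$ of $\mathcal D$, and (10) holds at $\mathbf x_i$ with an error of at most $C|Y_i|/\ell$.

Apply Lemma 3.3 to the $\nu$ rounds of $m$ switches that follow switch $j$, using $f_w$ with $w=k/\ell^2$ in round $k$. Since $f_w-f_{w-\ell^{-2}}=\ell^{-2}\partial_wf_w+O(\ell^{-4})$, adding these inequalities gives
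$$\mathbb E_j\Big[\sum_{i=1}^{m\nu}K_{j+i}+f_{\nu/\ell^2}(\mathbf x_{j+m\nu})-f_0(\mathbf x_j)\Big]\ge\frac{m\nu}{\ell^2}\,r^2\Theta-C\,\mathbb E_j\sum_{i=0}^{m\nu}\varepsilon_{j+i}.$$

Now average over $j$. The variables $K_j$ and $\varepsilon_j$ are bounded below, and for $j>J$ they are bounded above independently of $t$. Hence $\langle K_{j+i}\rangle\le\langle K_j\rangle$ and $\langle\varepsilon_{j+i}\rangle\le\langle\varepsilon_j\rangle$. The two terms containing the bounded function $h$ cancel. Replacing $\nu/\ell^2$ by $u$ in the exponent costs $O(\ell^{-2})$. Lemma 3.1(a) completes the proof. $\square$

**Proof of the upper bound on $g^*$ in Theorem 2.1:** Take $a=0$ and $u=1$ in Lemma 4.1. Every policy then has either $L>1/\ell$ or $\ell^3L\ge r^2\Theta-C/\ell$. Letting $c\uparrow\gamma^2$ and then $r\uparrow1$ shows that the infimum of $\ell^3L$ over all policies is at least $\Theta-o(1)$. $\square$

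**Proof of Theorem 2.2:** The first assertion follows from Lemma 3.1(a). That lemma also gives $\langle1\rangle\to1$, so the average in the theorem may be replaced by $\langle\cdot\rangle$. The summands are bounded, so fictitious switches and shifts of the index have no effect as $t\to\infty$.

In Lemma 4.1, let $c\uparrow\gamma^2$. The right side tends to $mu(1-r^2)\Theta$. As $r\uparrow1$, the function $\chi\circ\Gamma_r$ converges to $\chi$ uniformly on ordered vectors of span at most 2. By Lemma 3.1(a), the vectors $\mathbf x_j$ of larger span have total weight $O(1/\ell)$. Therefore
$$\limsup_{c\uparrow\gamma^2}\ \limsup_{t\to\infty}\ \Big\langle\log\frac{1+aZ_je^{\kappa u}\chi(\mathbf x_{j+m\nu})}{1+aZ_j\,\chi(\mathbf x_j)}\Big\rangle\le0$$
for all small $a$ of either sign. The logarithm equals $aZ_j\big(e^{\kappa u}\chi(\mathbf x_{j+m\nu})-\chi(\mathbf x_j)\big)+O(a^2)$. Divide by $|a|$ and let $a\to0$ from each side. By (9) and linearity,
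$$\big\langle Z_j\big(F(\mathbf x_{j+m\nu})-\mathcal P_uF(\mathbf x_j)\big)\big\rangle\to0\tag{11}$$
for every $F$ in the span of the $\chi_\lambda$ and all uniformly bounded weights $Z_j$ known at switch $j$.

Taking $Z_j=1$ gives $(1-e^{-\kappa_\lambda u})\langle\chi_\lambda(\mathbf x_j)\rangle\to0$. So $\langle\chi_\lambda(\mathbf x_j)\rangle\to0$ for $\lambda\ne0$, which is the case $k=1$ for functions in the span.

For $k>1$, apply (11) with $F=F_k$, with $u=u_k-u_{k-1}$, and with the product of the first $k-1$ factors as the weight. This removes $F_k$ and replaces $F_{k-1}$ by $F_{k-1}\mathcal P_uF_k$, which is again in the span. The Markov property makes the same replacement for $z$. Induction and uniform approximation finish the proof. $\square$

## 5 Drift Analysis for Timetable Policies

Under a timetable policy, write $T_{j+1}=S_{j+1}+\xi_{j+1}$. By (1), given the past, $\xi_{j+1}$ is exponential with rate $q$ with probability $\gamma(1-e^{-(S_{j+1}-T_{j-m})})$, and is zero otherwise. We can therefore construct the switching times together with independent copies $\xi'_j$ of $\xi$, in such a way that $\xi_j\in\{0,\xi_j'\}$ and $\xi'_{j+1}$ is independent of the past. The conditional probability that $\xi_{j+1}\ne\xi'_{j+1}$ is at most $e^{-\ell/2}$ whenever $S_{j+1}-T_{j-m}\ge\ell/2$.

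For each of our three policies, $N(t)=O(t)$. For a fixed policy and fixed $c$, every quantity averaged below is bounded by a polynomial in boundedly many consecutive $\xi'_i$. The maximum of $O(t)$ such quantities has expectation $o(t)$. So in $\langle\cdot\rangle$ we may use the true switches in place of the fictitious ones, shift indices, and discard telescoping sums.

We call a quantity *negligible* if it is $O(\ell^{-k})$ for every $k$.

### The repulsive policy

Let $\tilde\psi(x)=\psi(x)$ if $x$ is regular, and $\tilde\psi(x)=\ell^{-1/\sqrt\beta}$ otherwise. Put
$$H=-\log\tilde\psi,\qquad W=\tilde\psi^{-\beta},\qquad Q=|\nabla\log\psi|^2.$$
Differentiating $\log\psi$ twice and using (8) gives
$$-\Delta\log\psi=Q+\Lambda=2\pi^2\sum_{i<k}\frac1{\sin^2\pi(x_k-x_i)}.\tag{12}$$

**Lemma 5.1.** *Suppose a round starts at a regular $\mathbf x_j=x$, and let $x'=\mathbf x_{j+m}$. Uniformly in $x$,*
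$$\mathbb E_j\sum_{i=1}^m\phi(Y_{j+i})\le\frac{\beta^2s^4}{2\ell^2}\big[Q+o(1)(Q+\Lambda)\big],$$
$$\mathbb E_jH(x')-H(x)\le\frac{s^2}{2\ell^2}\big[\Lambda-(2\beta-1)Q+o(1)(Q+\Lambda)\big],$$
$$\mathbb E_jW(x')-W(x)\le C\ell^{-2}.$$

**Proof:** Let $d$ be the smallest gap of $x$. Since $\psi(x)\le\pi d$, we have $\ell d\ge\ell^{1-1/\sqrt\beta}/\pi$. By (12), $Q+\Lambda$ is comparable to $d^{-2}$. Derivatives of $\log\psi$ of order $k\ge1$ are $O(d^{-k})$. In particular, the vector $v=\beta s^2\ell^{-1}\nabla\log\psi(x)$ in (3) is $O(1/(\ell d))=o(1)$.

Let $\Sigma=\xi'_{j+1}+\dots+\xi'_{j+m}$, and let $E$ be the event that $\xi_{j+i}=\xi'_{j+i}\le\log^2\ell$ for all $i\le m$. Then $\mathbb E_j[1+\Sigma^3;E^c]$ is negligible. On $E$, the second entry attains each maximum in (3), because $\ell d\gg\log^2\ell$. So on $E$,
$$Y_{j+i}=v_i+\zeta_i,\qquad x'_i=x_i+1+(v_i+\zeta_i)/\ell,$$
where the $\zeta_i=\xi'_{j+i}-\mu$ are independent copies of $\zeta$. Off $E$, induction on $i$ in (3) still gives
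$$-C\le Y_{j+i}\le1+\Sigma.\tag{13}$$
Hence the expected cost of the round is $\sum_i\bar\phi(v_i)=(\frac12+o(1))|v|^2$, up to a negligible term. This is the first inequality.

On $E$, the displacement of $x$, apart from the common shift by 1, is $o(d)$. Let $f$ be $-\log\psi$ or $\psi^{-\beta}$. Taylor's formula gives
$$\mathbb E_j[f(x')-f(x);E]=\ell^{-2}\mathcal Af(x)+\text{error},\qquad\mathcal A=\tfrac{s^2}2\Delta+\beta s^2\nabla\log\psi\cdot\nabla.$$
For $-\log\psi$ the error is $O((\ell d)^{-3})=o(1)\,\ell^{-2}(Q+\Lambda)$. For $\psi^{-\beta}$ it is $W(x)$ times a quantity of that order. By (12),
$$\mathcal A(-\log\psi)=\tfrac{s^2}2\big(\Lambda-(2\beta-1)Q\big),\qquad\mathcal A\psi^{-\beta}=\tfrac{\beta s^2}2\,\psi^{-\beta}\big(\Lambda-(\beta-1)Q\big).$$

On $\mathcal D$ we have $H\le-\log\psi$ and $W\le\psi^{-\beta}$, with equality at $x$. Both $H$ and $W$ are bounded by a power of $\ell$, so the contribution of $E^c$ is negligible. This proves the second inequality. It also gives
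$$\mathbb E_jW(x')-W(x)\le\frac{\beta s^2}{2\ell^2}\,W(x)\big[\Lambda-(\beta-1)Q+o(1)(Q+\Lambda)\big].$$
The bracket is negative unless $Q\le C$. In that case $d\ge1/C$, and so $W(x)\le C$. $\square$

**Proof of the remaining part of Theorem 2.1:** Use the nonnegative potential
$$V(x)=\beta^2s^2H(x)+\frac{W(x)}{\log\ell}+m\ell\,(x_m-x_1-2)^+.$$
We claim that every round, from $x=\mathbf x_j$ to $x'=\mathbf x_{j+m}$, satisfies
$$\mathbb E_j\Big[\sum_{i=1}^m\phi(Y_{j+i})+V(x')-V(x)\Big]\le\frac{\beta^2m\Theta+o(1)}{\ell^2}.\tag{14}$$
After either kind of round we have $\ell(x'_m-x'_1)\le\ell+1+\Sigma$, by (13) or by the definition of a reset. So the last term of $V(x')$ has negligible mean.

For a regular round, (14) follows from Lemma 5.1. The coefficient of $Q$ is proportional to $2-2\beta+o(1)<0$, and $s^4\Lambda/2=m\Theta$.

In a reset we have $0\le Y_{j+i}\le\ell+\Sigma+\ell(x_m-x_1)$, and $\phi(y)\le y$ for $y\ge0$. The expected cost is thus at most $C\ell$ plus the last term of $V(x)$. The function $H$ starts at its maximum value and cannot increase. On the event $E$, all gaps of $x'$ are $1/m+o(1)$, so $\mathbb E_jW(x')\le C$, whereas $W(x)=\ell^{\sqrt\beta}$. The left side of (14) is therefore at most $C\ell-\ell^{\sqrt\beta}/\log\ell<0$.

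At most $1+t/(\ell-C)$ rounds start by time $t$. Summing (14) over them and applying Lemma 3.1(b) gives $L\le(\beta^2\Theta+o(1))/\ell^3$. Since $\beta>1$ is arbitrary, this matches the bound of Section 4. $\square$

### Call-gapping and cool-off

**Proof of Theorem 2.3:** Under call-gapping, for $j\ge m$,
$$Y_j=v+\sum_{i=0}^{m-1}(\xi_{j-i}-\mu),\qquad v=m(\tau+\mu)-\ell.$$
Under cool-off,
$$Y_{j+1}=v+P_{j+1}+\xi_{j+1}-\mu,\qquad v=\sigma+\mu-\ell,\qquad P_{j+1}=(T_j-T_{j+1-m}-\sigma)^+.$$
Here $P_{j+1}$ is the delay inherited from earlier switches. For $j+2-m\le i\le j$ we have $T_i\le\max\{T_{i-1},T_{j+1-m}+\sigma\}+\xi_i$, and therefore
$$P_{j+1}\le\xi'_{j+2-m}+\dots+\xi'_j.\tag{15}$$

In both cases $\langle|Y_j-v|\rangle\le C\langle1\rangle$. By Lemma 3.1(a), every parameter with $\ell L\le1+m\log\theta$ has $|v|\le C$. The other parameters already satisfy the claimed lower bounds, so we may restrict attention to bounded $v$. Then (4) gives $\langle1\rangle=1+O(1/\ell)$, and replacing any $\xi_i$ by $\xi'_i$ has a negligible effect.

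*Call-gapping.* Up to a negligible term,
$$\mathbb E_j\phi(Y_{j+m})=\theta^{m-1}e^{-v}+v-1.$$
The minimum over $v$ is $(m-1)\log\theta$, attained at $v=(m-1)\log\theta$. Lemma 3.1(b) gives the formula for $L_C$.

*Cool-off.* Up to a negligible term, $\langle\phi(Y_j)\rangle=\langle\bar\phi(v+P_j)\rangle$. We first show that
$$\frac1{C\ell}\le\langle P_j\rangle\le\frac C\ell.\tag{16}$$
Put $y_i=T_i-i(\sigma+\mu)/m$, and consider the window $y_{j+1-m},\dots,y_j$, with mean $\bar y$. Its entries differ by at most $C\ell+P_{j+1}$. Switch $j+1$ replaces the oldest entry $y_{j+1-m}$ by $y_{j+1-m}+w$, where $w=P_{j+1}+\xi_{j+1}-\mu$. We have $\mathbb E_jw=P_{j+1}$ up to a negligible term, $\mathbb E_jw^2\ge s^2/2$, and $\langle w^2\rangle\le C$.

For the lower bound in (16), observe that $\sum_i(y_i-\bar y)^2$ changes by
$$2w(y_{j+1-m}-\bar y)+(1-1/m)w^2.$$
These increments average to zero, so $\langle P_j(\ell+P_j)\rangle\ge1/C$. By (15), the event $P_j>\ell$ contributes negligibly. Hence $\langle P_j\rangle\ge1/(C\ell)$.

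For the upper bound, take $b=2m\log(2m)$ and consider $\log\sum_ie^{b(y_i-\bar y)/\ell}$. By Taylor's formula it changes by at most
$$\frac b\ell\Big(\alpha-\frac1m\Big)w+\frac{b^2w^2}{8\ell^2},\qquad\alpha=\frac{e^{by_{j+1-m}/\ell}}{\sum_ie^{by_i/\ell}}.$$
If $P_{j+1}>0$, then $y_j-y_{j+1-m}>\sigma-(m-1)(\sigma+\mu)/m\ge\ell/(2m)$, and so $\alpha\le1/(2m)$. Averaging gives
$$0\le-\frac{b\,\langle P_j\rangle}{2m\ell}+\frac C{\ell^2},$$
which completes the proof of (16).

For $v=0$ we have $\bar\phi(P_j)\le P_j$. So (16) and Lemma 3.1(b) give $L_D\le C/\ell^2$.

For the lower bound on $L_D$ it remains to show that, uniformly over bounded $v$,
$$\mathbb E_{j-1}\bar\phi(v+P_{j+1})\ge C^{-1}\,\mathbb E_{j-1}P_{j+1}.\tag{17}$$
Write $P_{j+1}=(a+\xi_j)^+$, where $a=S_j-T_{j+1-m}-\sigma$. This number is known at switch $j-1$, because $m\ge2$. Recall that $\bar\phi\ge0$. With $\eta$ exponential of rate $q$, the function $y\mapsto\mathbb E\bar\phi(y+\eta)$ is continuous, positive, and at least $y-1$.

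If $a\le0$, then $P_{j+1}$, conditioned to be positive, has the law of $\eta$, and (17) follows. If $a>0$, the left side of (17) is at least $\frac\gamma2\,\mathbb E\bar\phi(v+a+\eta)\ge(1+a)/C$, while $\mathbb E_{j-1}P_{j+1}\le a+\mu$. So (17) holds in both cases. Together with (16) it gives $L_D\ge1/(C\ell^2)$. $\square$

## 6 Conclusion and Extensions

Near the critical switching cost, the three ways of spacing switches have losses of three different orders. Call-gapping passes every delay on to all later switches, and its loss is of order $\ell^{-1}$. Cool-off passes a delay on only when two switches meet, and its loss is of order $\ell^{-2}$. The optimal order $\ell^{-3}$ is reached by keeping the switches apart with a weak repulsion. Every family of policies that attains the optimal constant has the same limiting statistics, those of the CUE. The parameter $\gamma$ affects only the speed at which the pattern changes.

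These results describe the structure of optimal control, and they do not indicate large practical gains, because $\ell$ grows only logarithmically. For $\gamma=0.4$ and $n=3$, the leading terms of the call-gapping and optimal losses are $0.379/\ell$ and $15.6/\ell^3$. The value $\ell=20$ already corresponds to $1-c/\gamma^2\approx6\times10^{-8}$.

Two questions remain open. For cool-off we have proved only the order of the loss. A heuristic based on reflected Brownian motion suggests that the phases become independent and uniform, with $L_D\sim(n-2)\gamma/(q^2\ell^2)$. Our estimates are also not uniform in $n$. It would be interesting to know how fast $n$ may grow with $\ell$ while the optimal switching times keep the local statistics of the CUE.
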